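\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[sort,round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Markov property among continuous stationary max-stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a stationary simple max-stable random field on $\RR^d$ with continuous sample paths. We show that $X$ is Markov with respect to bounded open separating sets if and only if it is constant along some direction, or is the moving maximum of a single log-concave shape whose logarithm has no bounded flat faces and obeys Loeper's maximum principle from optimal transport. As a consequence, for $d\ge 2$, Smith's Gaussian model is the only such Markov field with positive bivariate densities.
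\end{abstract}

\section{Introduction}\label{sec:intro}

The Markov property of a random field says that two regions can only communicate through the zone between them. Let $X=(X(x))_{x\in\RR^d}$ have continuous sample paths and write $X_A$ for its restriction to $A\subset\RR^d$. We call $X$ \emph{Markov} if the conditional independence
\begin{align}\label{eq:markov}
X_A \ci X_B \mid X_C
\end{align}
holds whenever $\RR^d$ is the disjoint union of two closed sets $A,B$ and a bounded open set $C$. For stationary Gaussian fields the matter is classical. Under regularity conditions, such a field is Markov exactly when its spectral density is the reciprocal of a polynomial \citep{roz82}. This fact underlies the sparse models of \citet{lrl11}.

For spatial extremes, the place of Gaussian fields is taken by max-stable fields. The field $X$ is \emph{simple max-stable} if $\PP(X(x)\le \alpha)=\exp(-1/\alpha)$ for $\alpha>0$ and the pointwise maximum of $n$ independent copies of $X$ has the law of $nX$. Such a field can be written as
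\begin{align*}
X(x)=\max_{\varphi\in\Phi}\varphi(x),\qquad x\in\RR^d,
\end{align*}
where $\Phi$ is a Poisson process of non-negative continuous functions, called \emph{storms} \citep{deh84,ghv90}. If the storms are $uf(\cdot-s)$, where $f$ is a probability density and the points $(u,s)$ have intensity $u^{-2}\D u\,\D s$ on $(0,\infty)\times\RR^d$, then $X$ is the \emph{moving maximum} with \emph{shape} $f$. Its law determines $f$ up to translation. A non-degenerate Gaussian density $f$ gives the model of \citet{smi90}.

The known results on Markov structure in this class are largely negative. \citet{ps16} proved that, in a max-stable vector with positive continuous density, two subvectors that are conditionally independent given the rest are independent. \citet{dem14} proved that the stationary max-stable processes on $\ZZ$ or $\RR$ that are Markov given the value at one time are max-autoregressions, up to time reversal. On $\RR$ these are constant or have jumps. Later work turned to max-linear networks \citep{aklt22}, or to a different notion of conditional independence that is formulated for the exponent measure \citep{eh20,eis25}. All of these results condition on finitely many variables. They leave open which max-stable fields satisfy \eqref{eq:markov}.

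Two informal examples indicate what is at stake. The \emph{cell} of a storm is the open set on which it is strictly larger than all other storms \citep[cf.][]{dk18}.

\begin{example}\label{ex:smith}
In Smith's model the cells are convex, and a storm can be recovered from any open piece of it. So $X_C$ reveals the storms whose cells meet $C$, and any other storm can be seen in $A$ or in $B$, but not in both. This suggests that the field is Markov.
\end{example}

\begin{example}\label{ex:cauchy}
If $f(x)$ is proportional to $(1+|x|^2)^{-d}$, a weak storm can make a hole in the cell of a strong one, and a ring of holes can cut that cell in two. The strong storm is then seen on both sides of the ring but not on the ring itself. This suggests that the field is not Markov.
\end{example}

Our main result confirms both guesses and settles the stationary case. To state it, let $f$ be a continuous log-concave probability density and let $h=\log f$, with values in $[-\infty,\infty)$. The set of slopes
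\begin{align*}
P=\{p\in\RR^d : h(x)-p\cdot x\to-\infty \text{ as } |x|\to\infty\}
\end{align*}
is open and convex and contains $0$. We call $f$ a \emph{Markov shape} if the following two conditions hold.
\begin{enumerate}
\item[(M1)] For every $p\in P$, the function $h(x)-p\cdot x$ has a unique maximizer $z(p)$.
\item[(M2)] The functions $h_p(t)=h(z(p)+t)-h(z(p))$ satisfy
\begin{align*}
h_p\le\max(h_{p_0},h_{p_1})\qquad\text{for all } p_0,p_1\in P \text{ and } p\in[p_0,p_1].
\end{align*}
\end{enumerate}
We say that $X$ is \emph{constant along a direction} if, for some $v\neq0$, almost surely $X(x+sv)=X(x)$ for all $x\in\RR^d$ and $s\in\RR$.

\begin{theorem}\label{thm:main}
Let $X$ be a stationary simple max-stable random field on $\RR^d$, $d\ge1$, with continuous sample paths. Then $X$ is Markov if and only if it is constant along a direction or has the law of a moving maximum with a Markov shape.
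\end{theorem}

The proof is deferred to Section~\ref{sec:proofs}. We first discuss the statement and its consequences.

(a) Apart from continuity, no regularity of the storms is assumed, and neither is any form of ergodicity. The theorem also holds for the germ Markov property \citep{mck63} relative to bounded open sets $D$. This asks that $X_D$ and $X_{D^c}$ be conditionally independent given $\bigcap_C\sigma(X_C)$, where $C$ runs through the open neighbourhoods of $\partial D$. It follows from \eqref{eq:markov} by reverse martingale convergence. In turn it implies \eqref{eq:markov} for compact $A$, which is all that the proof of necessity uses. We make no claim about unbounded separating sets or discontinuous fields.

(b) Condition (M1) says that a supporting hyperplane of the graph of $h$ touches it either in one point or in an unbounded set. For $d=1$ condition (M2) is automatic, because $z(p)$ is monotone in $p$ and $h(z+t)-h(z)$ is monotone in $z$. The Markov shapes on the line are therefore the continuous log-concave densities whose logarithm has no bounded maximal interval of linearity.

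(c) Higher dimensions are much more rigid. Under a bivariate form of the positivity assumption of \citet{ps16}, exactly one model remains.

\begin{corollary}\label{cor:smith}
Let $X$ be as in Theorem~\ref{thm:main} with $d\ge2$. Suppose that $X(t)/X(0)$ is not essentially bounded for any $t\neq0$, as is the case if all bivariate marginals have a positive density. Then $X$ is Markov if and only if it has the law of Smith's model.
\end{corollary}

There is no conflict with the theorem of \citet{ps16}, since $C$ in \eqref{eq:markov} is a continuum of sites.

(d) Condition (M2) is known in the regularity theory of optimal transport. For smooth $h$ it is the maximum principle of \citet{loe09} for the cost $-h(x-y)$. Loeper related it to the connectedness of contact sets and to the weak form of the condition of \citet{mtw05}; see also \citet{tw09} and \citet{km10}. Combining this relation with Theorem~\ref{thm:main} gives a differential test for the Markov property.

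\begin{corollary}\label{cor:mtw}
Let $f=e^h$ be a probability density, where $h\in C^3(\RR^d)$ has a negative definite Hessian everywhere. The moving maximum with shape $f$ is Markov if and only if the weak Ma--Trudinger--Wang condition holds, that is, for every $\xi\in\RR^d$ the function
\begin{align*}
m_\xi(p)=\xi^\top\nabla^2h(z(p))\,\xi
\end{align*}
is convex on every segment in $P$ that is orthogonal to $\xi$.
\end{corollary}

(e) The proof of Theorem~\ref{thm:main} starts from the scaling argument of \citet{ps16}, which compares an exponential with a polynomial. For a continuum of conditioning sites the polynomial becomes a power series, and we show that it still grows subexponentially. Hence a cell of a Markov field cannot be cut in two as in Example~\ref{ex:cauchy}. Most of the work consists in finding the storms for which this never happens.

\begin{example}\label{ex:models}
Let $d\ge2$. By Corollary~\ref{cor:smith}, a continuous Brown--Resnick field \citep{ksh09} whose variogram vanishes only at $0$ is Markov if and only if the variogram is a quadratic form. A continuous stationary extremal Gaussian field \citep{sch02} with correlations in $(-1,1)$ at all non-zero lags is never Markov. Nor is a moving maximum with a continuous compactly supported shape.

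On the other hand, $f\propto\exp(-\lVert x\rVert)$ is a Markov shape for every norm, since $z\equiv0$. So is the hyperbolic density $f\propto\exp(-\sqrt{1+|x|^2})$, for which
\begin{align*}
m_\xi(p)=-\sqrt{1-|p|^2}\,\big(|\xi|^2-(p\cdot\xi)^2\big).
\end{align*}
Among the shapes $f\propto\exp(-|x|^\gamma)$, $\gamma>0$, precisely $\gamma=1$ and $\gamma=2$ give Markov fields.
\end{example}

Section~\ref{sec:prep} states the intermediate results, and Section~\ref{sec:proofs} contains the proofs.

\section{Preparatory results on max-stable random fields}\label{sec:prep}

In this section $X$ is a simple max-stable field on $\RR^d$ with continuous sample paths. Spaces of continuous functions carry the topology of locally uniform convergence. Standard facts on convex functions are used as in \citet{roc70}.

The intensity $\mu$ of $\Phi$ is the \emph{exponent measure}. It lives on the non-negative continuous functions that are not identically zero. It satisfies $\mu(uE)=\mu(E)/u$ for $u>0$, and $\mu\{f:\max_Kf>\varepsilon\}<\infty$ for compact $K$ and $\varepsilon>0$. Almost surely $X$ is positive everywhere \citep{ghv90}. The field is stationary if and only if $\mu$ is translation invariant. We use the Mecke equation
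\begin{align*}
\EE\sum_{\varphi\in\Phi}F(\varphi,\Phi\setminus\{\varphi\})=\int\EE F(f,\Phi)\,\mu(\D f),\qquad F\ge0 .
\end{align*}

Fix a non-empty compact set $K$. Let $\Phi^+$ be the set of storms that attain $X$ somewhere on $K$, let $N$ be their number, which is finite, and let $\Phi^-=\Phi\setminus\Phi^+$. Put $V_K(g)=\mu\{f:f\ge g\text{ somewhere on }K\}$. The multivariate Mecke equation gives the following description \citep[Theorem~2 and Remark~1]{dem13}. On $\{N=n\}$ the law of $\Phi^+$ is
\begin{align}\label{eq:janossy}
\frac1{n!}\,\one\{\text{each $f_i$ attains $\max\nolimits_jf_j$ on $K$}\}\,e^{-V_K(\max_jf_j)}\,\mu(\D f_1)\cdots\mu(\D f_n).
\end{align}
Given $\Phi^+$, the process $\Phi^-$ is Poisson, and its intensity $\mu^-$ is the restriction of $\mu$ to $\{f:f<X\text{ on }K\}$.

\begin{lemma}\label{lem:subexp}
For all $\delta,\varepsilon>0$ there is $M<\infty$ such that
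\begin{align*}
\EE\big[r^N\one\{\delta<X<1/\delta\text{ on }K\}\big]\le Me^{\varepsilon r},\qquad r\ge1.
\end{align*}
\end{lemma}

A storm \emph{bridges} the sites $a$ and $b$ if it belongs to $\Phi^-$ and its cell contains $a$ and $b$. Set
\begin{align*}
\Gamma_{a,b}(\alpha,\beta)=\mu^-\{f:f(a)>\alpha,\ f(b)>\beta\},\qquad \alpha,\beta>0.
\end{align*}
This function of $X_K$ corresponds to the quantity $d_{A,B}$ of \citet{ps16}. By the Mecke equation, the expected number of storms that bridge $a$ and $b$ is $\EE\,\Gamma_{a,b}(X(a),X(b))$.

\begin{proposition}\label{prop:bridge}
Let $a,b\in\RR^d$ and $A,B\subset\RR^d$.
\begin{enumerate}[a)]
\item If $X(a)\ci X(b)\mid X_K$, then almost surely no storm bridges $a$ and $b$.
\item If almost surely no storm bridges a site of $A$ and a site of $B$, then $X_A\ci X_B\mid\Phi^+$.
\end{enumerate}
\end{proposition}

Let $\cS$ be the support of $\mu$ and $\log\cS=\{\log f:f\in\cS\}$. The next lemma turns part a) into a deterministic property of $\cS$.

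\begin{lemma}\label{lem:three}
\begin{enumerate}[a)]
\item Finite maxima of elements of $\cS$ lie in the support of the law of $X$.
\item Let $X$ be Markov and $h\in\log\cS$. Let $D$ be bounded and open, and let $a\in D$ and $b\notin\overline D$ be points where $h$ is finite. Then there is $c\in\partial D$ such that $h(c)$ is finite and
\begin{align}\label{eq:three}
k(c)-h(c)\le\max\{k(a)-h(a),\,k(b)-h(b)\}\quad\text{for all }k\in\log\cS.
\end{align}
\end{enumerate}
\end{lemma}

The following four statements give the necessity part of Theorem~\ref{thm:main}. In all four we assume that $X$ is stationary, Markov and not constant along a direction.

\begin{lemma}\label{lem:decay}
For $\mu$-almost every $f$ we have $f(x)\to0$ as $|x|\to\infty$.
\end{lemma}

Let $\cH$ consist of those $h\in\log\cS$ that tend to $-\infty$ at infinity. This class is invariant under translations and under the addition of constants. For $h\in\cH$, let $P_h$ be the set of all $p$ such that $h(x)-p\cdot x\le M-\varepsilon|x|$ for some $M<\infty$ and $\varepsilon>0$. It is open and convex.

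\begin{lemma}\label{lem:slopes}
The set $P=P_h$ contains $0$ and does not depend on $h\in\cH$. With $L(t)=\sup_{p\in P}p\cdot t$, every $h\in\cH$ satisfies
\begin{align}\label{eq:lip}
h(x+t)\le h(x)+L(t)\qquad\text{whenever }L(t)<\infty.
\end{align}
\end{lemma}

\begin{proposition}\label{prop:shape}
The elements of $\cH$ are concave, and they coincide up to translations and additive constants. Hence $X$ is a moving maximum with a continuous log-concave shape $f$.
\end{proposition}

For concave $h$, the set $P_h$ is the set $P$ of the introduction.

\begin{proposition}\label{prop:conditions}
The shape $f$ in Proposition~\ref{prop:shape} satisfies {\rm(M1)} and {\rm(M2)}.
\end{proposition}

For the converse, let $f$ be a Markov shape and define $L$ as above. A \emph{configuration} is a set of storms $uf(\cdot-s)$ whose maximum is positive everywhere and of which only finitely many exceed a given positive level on a given compact set. As $f$ decays exponentially, $\Phi$ is almost surely a configuration. For a storm $\varphi=uf(\cdot-s)$ of a configuration, write $G(\varphi)$ for its cell and call
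\begin{align*}
O(\varphi)=G(\varphi)\cap\{s+z(p):p\in P\}
\end{align*}
its \emph{core}. In Smith's model the core is the whole cell. For $f\propto e^{-|x|}$ it contains at most the point $s$.

\begin{lemma}\label{lem:cells}
For a Markov shape, \eqref{eq:lip} holds, and in every configuration all cells and cores are connected. For each $x\in G(\varphi)$ there is $y$ in the closure of $O(\varphi)$ such that
\begin{align}\label{eq:ascent}
\log\varphi(w)=\log\varphi(x)+L(w-x)\qquad\text{for all }w\in[x,y].
\end{align}
\end{lemma}

\begin{proposition}\label{prop:suff}
A moving maximum with a Markov shape is Markov.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:subexp}]
Write a function that does not vanish identically on $K$ as $f|_K=\rho w$ with $\rho=\max_Kf$. In these coordinates $\mu$ becomes $\rho^{-2}\D\rho\,\sigma(\D w)$, where $\sigma$ has finite mass $|\sigma|$. By \eqref{eq:janossy} the expectation is at most $\sum_nr^n\mu^{\otimes n}(E_n)/n!$. Here $E_n$ is the set of tuples in which every $f_i$ has $\rho_i<1/\delta$ and satisfies $f_i=\max_jf_j>\delta$ at some point of $K$.

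Let $\eta>0$. By separability, the unit sphere of $C(K)$ splits into a set $R_0$ with $\sigma(R_0)<\eta$ and sets $R_1,\dots,R_m$ of diameter at most $\eta\delta^3$. Suppose that a tuple in $E_n$ has $w_i,w_j\in R_l$ with $l\ge1$. Choose $x\in K$ with $f_i(x)\ge f_j(x)$ and $f_i(x)>\delta$. Then $w_i(x)>\delta^2$ and
\begin{align*}
(\rho_j-\rho_i)\,w_i(x)\le\rho_j\,(w_i(x)-w_j(x))\le\eta\delta^2 .
\end{align*}
So $\rho_j-\rho_i\le\eta$, and by symmetry $|\rho_i-\rho_j|\le\eta$. For each $l\ge1$, the radii that go with $R_l$ thus lie in one of $J$ fixed intervals of length $2\eta$ in $[\delta,\infty)$, where $J$ depends only on $\delta$ and $\eta$. Hence $E_n$ is covered by $J^m$ sets of the form $F^n$ with $\mu(F)\le\eta/\delta+2\eta|\sigma|/\delta^2$. Choose $\eta$ so that this bound is at most $\varepsilon$, and take $M=J^m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
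a) For an integer $r\ge1$, let $\PP_r$ refer to the intensity $r\mu$. This amounts to replacing $X$ by $rX$, so the conditional independence holds under $\PP_r$. By \eqref{eq:janossy}, the law of $\Phi^+$ under $\PP_r$ has density $r^Ne^{-(r-1)V_K(X)}$ with respect to its law under $\PP$. Put $X^+=\max\Phi^+$ and
\begin{align*}
W_r(\alpha,\beta)=\EE\big[r^N\one\{X^+(a)\le\alpha,\,X^+(b)\le\beta\}\mid X_K\big],\qquad\alpha,\beta\in(0,\infty].
\end{align*}
This is finite by Lemma~\ref{lem:subexp}, and
\begin{align*}
\PP_r(X(a)\le\alpha,X(b)\le\beta\mid X_K)=\frac{W_r(\alpha,\beta)}{W_r(\infty,\infty)}\,e^{-r\mu^-\{f(a)>\alpha\text{ or }f(b)>\beta\}}.
\end{align*}
For finite $\alpha,\beta$, conditional independence therefore gives, almost surely,
\begin{align*}
e^{r\Gamma_{a,b}(\alpha,\beta)}\,W_r(\alpha,\beta)=\frac{W_r(\alpha,\infty)\,W_r(\infty,\beta)}{W_r(\infty,\infty)}\le\EE[r^N\mid X_K].
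\end{align*}
We have $W_r(\alpha,\beta)\ge\PP(X(a)\le\alpha,X(b)\le\beta\mid X_K)$. Integrate over the event $\{\delta<X<1/\delta\text{ on }K\}$, apply Lemma~\ref{lem:subexp} and let $r\to\infty$. As $\delta$ and $\varepsilon$ are arbitrary, $\Gamma_{a,b}(\alpha,\beta)=0$ almost surely on $\{X(a)\le\alpha,X(b)\le\beta\}$. Letting rational $\alpha,\beta$ decrease to $X(a),X(b)$ shows that $\Gamma_{a,b}(X(a),X(b))=0$ almost surely.

b) Take finitely many sites $a_i\in A$, $b_j\in B$ and positive levels $\alpha_i,\beta_j$. Let $E_A$ be the set of $f$ with $f(a_i)>\alpha_i$ for some $i$, and define $E_B$ likewise. Then
\begin{align*}
\PP(X\notin E_A\cup E_B\mid\Phi^+)=\one\{X^+\notin E_A\}\,\one\{X^+\notin E_B\}\,e^{-\mu^-(E_A\cup E_B)}.
\end{align*}
On $\{X\notin E_A\cup E_B\}$ we have $\mu^-(E_A\cap E_B)\le\sum_{i,j}\Gamma_{a_i,b_j}(X(a_i),X(b_j))=0$ almost surely. As $\mu^-$ is a function of $\Phi^+$, it follows that $\mu^-(E_A\cap E_B)=0$ almost surely where the displayed probability is positive. So this probability factorizes.
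\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
a) Let $F=\max(g_1,\dots,g_n)$ with $g_i\in\cS$, let $K$ be compact and let $\varepsilon>0$. With positive probability $\Phi$ contains, for each $i$, a storm within $\varepsilon$ of $g_i$ on $K$. The functions that exceed $F+\varepsilon$ somewhere on $K$ form a set of finite measure that is disjoint from these neighbourhoods. Independently and with positive probability, $\Phi$ misses this set. Then $|X-F|\le\varepsilon$ on $K$.

b) Let $f=e^h$ and suppose that the claim fails. Since $\cS$ is a cone, for every $c\in\partial D$ there is then $g\in\cS$ with $g(a)<f(a)$, $g(b)<f(b)$ and $g(c)>f(c)$. (If $f(c)=0$, take a small multiple of any $g\in\cS$ with $g(c)>0$.) By compactness, a finite maximum $F$ of such functions exceeds $f$ on the closure $K$ of a bounded open neighbourhood $C$ of $\partial D$, while $F<f$ at $a$ and $b$. These inequalities persist in a neighbourhood of the pair $(f,F)$. By a) we get $\EE\,\Gamma_{a,b}(X(a),X(b))>0$. But \eqref{eq:markov} with $A=D\setminus C$ gives $X(a)\ci X(b)\mid X_K$. This contradicts Proposition~\ref{prop:bridge}~a).
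\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
The set of $t$ with $X(t)=X(0)$ almost surely is a closed subgroup of $\RR^d$. It contains no line, so it is discrete. Choose $r>0$ such that it misses the sphere $\{|c|=r\}$. For $c$ on this sphere, $X(c)\le X(0)$ cannot hold almost surely, since both variables have the same law. So some $g\in\cS$ has $g(0)<1<g(c)$. By compactness there are $\delta>0$ and a finite maximum $F$ of elements of $\cS$ with $F(0)<1$ and $F>1+\delta$ on the sphere.

Let $I=[0,1]^d$. The measures $\mu\{\max_{j+I}f>(1+|j|)^{d+1}\}$ are summable over $j\in\ZZ^d$, so $\mu$-almost every $f$ belongs to $\cS$ and grows at most polynomially. For such $f$ there is a point $a$ with $f(a)>0$ and $f\le(1+\delta)f(a)$ on the sphere of radius $r$ about $a$. Otherwise, steps of length $r$ would produce exponential growth.

Apply Lemma~\ref{lem:three}~a) to $f(a)F(\cdot-a)$. With positive probability, $X(a)<f(a)$ and $X>f$ on the sphere about $a$. On this event Lemma~\ref{lem:three}~b) shows that $f\le X$ outside the sphere. Hence, for $\mu$-almost every $f$, the set $\{f>X\}$ is non-empty and bounded with positive probability.

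We conclude by mass transport; the link between bounded cells and decay of the storms is due to \citet[Theorem~19]{dk18}. Let $\nu$ be the product of $\mu$ and the law of $X$. Let $E$ be the set of pairs $(f,X)$ for which $\{f>X\}$ is non-empty and bounded. On $E$, let $\kappa$ be the lexicographically first $j\in\ZZ^d$ such that $j+I$ meets $\{f>X\}$. By translation invariance, for $\varepsilon>0$,
\begin{align*}
\sum_{j\in\ZZ^d}\nu\Big(E,\ \kappa=0,\ \max_{j+I}f>\varepsilon\Big)
=\sum_{j\in\ZZ^d}\nu\Big(E,\ \kappa=-j,\ \max_If>\varepsilon\Big)\le\mu\Big\{\max_If>\varepsilon\Big\}<\infty.
\end{align*}
So $f$ vanishes at infinity $\nu$-almost everywhere on $E\cap\{\kappa=0\}$, and by invariance on $E$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slopes}]
\emph{Step 1.} Let $h\in\cH$ and $\tilde h(x)=h(x)-p\cdot x$. Suppose that $\tilde h$ is maximal at $a$ and that, for some $R,\delta>0$,
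\begin{align}\label{eq:gap}
\tilde h(a+t)\le\tilde h(a)-\delta\qquad\text{for }|t|\ge R.
\end{align}
We claim that $p\in P_h$. Let $|b-a|>2R$ with $h(b)$ finite. Apply Lemma~\ref{lem:three}~b), with the roles of $a$ and $b$ exchanged, to the ball of radius $R$ about $b$. It gives a point $c$ with $|c-b|=R$ and $|c-a|\ge R$. Inequality \eqref{eq:three} is unchanged when $p\cdot x$ is subtracted from both $h$ and $k$, so we may test $\tilde h$ against its translate $\tilde h(\cdot+a-c)$. This yields $\tilde h(c)\ge\tilde h(b)+\delta$. The step can be repeated at least $|b-a|/R-2$ times, so $\tilde h(b)\le\tilde h(a)-\delta(|b-a|/R-2)$. This proves the claim. In particular $0\in P_h$.

\emph{Step 2.} Consider the pairs $(t,\lambda)\in\RR^d\times\RR$ such that
\begin{align}\label{eq:cone}
k(x+st)\le k(x)+s\lambda\qquad\text{for all }k\in\cH,\ x\in\RR^d,\ s\ge0.
\end{align}
They form a closed convex cone. If \eqref{eq:cone} holds, then $h(x-st)\ge h(x)-s\lambda$, which forces $p\cdot t\le\lambda$ for all $p\in P_h$. In particular $\lambda\ge0$. The cone is thus the epigraph of the support function of a closed convex set that contains every $P_h$. Let $P$ be the interior of this set. Then $P_h\subset P$, and \eqref{eq:lip} holds. As $P$ is connected and $P_h$ is open and non-empty, it remains to show that every $p\in P\cap\overline{P_h}$ lies in $P_h$.

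\emph{Step 3.} Fix such a $p$. There is $r>0$ such that, for every $c$ with $|c|=r$, some $k\in\cH$ has $k(c)>k(0)+p\cdot c$. Otherwise there are $c_n$ with $|c_n|=1/n$ and $k(x+c_n)\le k(x)+p\cdot c_n$ for all $k$ and $x$. Along a subsequence $nc_n$ tends to a unit vector $e$. Iterating the inequality $\lfloor sn\rfloor$ times shows that $(e,p\cdot e)$ satisfies \eqref{eq:cone}. This is impossible for an interior point $p$.

By adding constants and using compactness, we obtain $\delta>0$ and a finite maximum $F$ of elements of $\cH$ such that
\begin{align*}
F(0)<0\qquad\text{and}\qquad F(c)>p\cdot c+2\delta\quad\text{for }|c|=r.
\end{align*}
Note that $F$ is bounded above. Fix $b$ with $h(b)$ finite. Let $q\in P_h$ satisfy $|q-p|r\le\delta$, and let $a$ be any point at which $h(x)-q\cdot x$ is within $\delta$ of its maximum. Then $h(a)+F(\cdot-a)$ is smaller than $h$ at $a$ and larger than $h$ on the sphere of radius $r$ about $a$. By \eqref{eq:three}, either $|a-b|\le r$ or $h(b)\le h(a)+\sup F$. So $a$ lies in a compact set $E$ that does not depend on $q$. In other words,
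\begin{align*}
h(x)-q\cdot x\le\max_{y\in E}\,(h(y)-q\cdot y)-\delta\qquad\text{for }x\notin E.
\end{align*}
Letting $q\to p$ gives \eqref{eq:gap} for a suitable $a$ and $R$. Hence $p\in P_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
\emph{Concavity.} By Lemma~\ref{lem:slopes}, for all $p\in P$ and $c\in\RR^d$ there is $k\in\cH$ with $k(x)\le p\cdot x$ and equality at $c$. So the point $c$ in Lemma~\ref{lem:three}~b) satisfies
\begin{align}\label{eq:linear}
p\cdot c-h(c)\le\max\{p\cdot a-h(a),\,p\cdot b-h(b)\}\qquad\text{for all }p\in P.
\end{align}
Suppose that $h\in\cH$ is not concave. By continuity there are $a\ne b$, with $h(a)$ and $h(b)$ finite, such that
\begin{align*}
h(x_\lambda)<\ell_\lambda:=(1-\lambda)h(a)+\lambda h(b)\quad\text{for }0<\lambda<1,\qquad\text{where }x_\lambda=(1-\lambda)a+\lambda b.
\end{align*}
For $\lambda\in[0,1]$ let $I_\lambda=\{c:h(c)\ge\ell_\lambda+L(c-x_\lambda)\}$. These sets are compact, and $a\in I_0$, $b\in I_1$. By \eqref{eq:lip}, $I_\lambda$ is empty for $0<\lambda<1$. Since $L$ is convex, $I_0\cap I_1\subset I_{1/2}=\emptyset$. Choose a bounded open $D\supset I_0$ whose closure misses $I_1$, and let $c\in\partial D$ satisfy \eqref{eq:linear}. Then the convex set
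\begin{align*}
\big\{\big(p\cdot(c-a)-h(c)+h(a),\ p\cdot(c-b)-h(c)+h(b)\big):p\in P\big\}
\end{align*}
misses the open positive quadrant. A separating line has a normal $(1-\lambda,\lambda)$ with $\lambda\in[0,1]$, and this means that $c\in I_\lambda$. But $\partial D$ meets no $I_\lambda$, a contradiction.

\emph{A comparison principle.} Let $h,k_1,\dots,k_n\in\cH$ vanish at $0$, with $h(x)\le p\cdot x$ and $k_i(x)\le p_i\cdot x$. We claim that
\begin{align}\label{eq:comparison}
p\in\operatorname{int}\operatorname{conv}\{p_1,\dots,p_n\}\quad\Longrightarrow\quad h\le\max_ik_i .
\end{align}
Let $b\ne0$ with $h(b)$ finite, and let $0<r<|b|$. Take $c$ from Lemma~\ref{lem:three}~b) for $a=0$ and the ball of radius $r$ about $0$. Choose $i$ with $p_i\cdot c>p\cdot c$. Testing \eqref{eq:three} with $k_i(\cdot-c)$ gives
\begin{align*}
-h(c)\le\max\{k_i(-c),\,k_i(b-c)-h(b)\}.
\end{align*}
Since $k_i(-c)\le-p_i\cdot c<-p\cdot c\le-h(c)$, we get $h(b)\le k_i(b-c)+p\cdot c$. Letting $r\to0$ proves \eqref{eq:comparison}.

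\emph{Uniqueness of the shape.} For $h\in\cH$ put
\begin{align*}
h^*(p)=\max_x\,(h(x)-p\cdot x),\qquad p\in P.
\end{align*}
This convex function is differentiable almost everywhere, and where it is differentiable the maximizer is unique. Given $h,k\in\cH$, choose $p$ at which both maximizers are unique. After translating and adding constants, both are $0$ and $h(0)=k(0)=0$. Let $p_1,\dots,p_{d+1}$ be the vertices of a small simplex around $p$, and let $z_i$ maximize $k(x)-p_i\cdot x$. By \eqref{eq:comparison}, $h\le\max_i\,(k(z_i+\cdot)-k(z_i))$. As the simplex shrinks, $z_i\to0$. So $h\le k$, and by symmetry $h=k$.

Thus $\mu$ is carried by the functions $uf(\cdot-s)$ for a single $f$. The map $(u,s)\mapsto uf(\cdot-s)$ is continuous and injective. In the coordinates $(u,s)$, the measure $\mu$ is locally finite, translation invariant in $s$ and homogeneous in $u$. So it is a multiple of $u^{-2}\D u\,\D s$. We absorb the constant into $f$, and the standard Fr\'echet margins give $\int f=1$.
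\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conditions}]
Let $h=\log f$ and $p\in P$, and write $\tilde k(x)=k(x)-p\cdot x$ for any function $k$. Suppose that $\tilde h$ has two maximizers. The maximizers on the line through them form a segment $[a,b]$. Put $v=b-a$. We show that this flat piece cannot be shortened in any path of $X$, although the Markov property allows us to shorten it.

\emph{Step 1.} If $c\notin[a,b]$, there is $q\in P$ near $p$ such that $(q-p)\cdot c$ exceeds both $(q-p)\cdot a$ and $(q-p)\cdot b$. So some affine function with slope $q$ is smaller than $h$ on $[a,b]$ and larger than $h$ at $c$. An element of $\cH$ touches it from below at $c$. Hence
\begin{align}\label{eq:fence}
\text{for each $c\notin[a,b]$ some $k\in\cH$ has $k<h$ on $[a,b]$ and $k(c)>h(c)$.}
\end{align}
For the ball of radius $\lambda|v|$ about $a$, with $0<\lambda<1$, the point in Lemma~\ref{lem:three}~b) must therefore be $a+\lambda v$. As $\tilde h$ is constant on $[a,b]$ and $\cH$ is translation invariant, every $k\in\cH$ satisfies
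\begin{align}\label{eq:flat}
\tilde k(x+\lambda v)\le\max\{\tilde k(x),\tilde k(x+v)\},\qquad x\in\RR^d,\ 0\le\lambda\le1.
\end{align}
This property passes to maxima, so it holds almost surely for $k=\log X$.

By \eqref{eq:flat}, on each line parallel to $v$ that meets $\{f>0\}$, the maximizers of $\tilde h$ form a segment of length at least $|v|$. When the line approaches the line through $a$ and $b$, these segments can accumulate only in $[a,b]$. So they converge to $[a,b]$. Hence the segment $[a+v/3,a+2v/3]$ has an open neighbourhood $W$ such that
\begin{align}\label{eq:slide}
\tilde h(x-s+\tau v)=\tilde h(x-s)\qquad\text{for $x\in W$ and all small $s\in\RR^d$, $\tau\in\RR$.}
\end{align}

\emph{Step 2.} Let $A=\{x:|x-a|\le|v|/3\}$ and $B=\{x:|x-a|\ge2|v|/3\}$, and let $C$ be the shell between them. The compact set $\overline C\setminus W$ misses $[a,b]$. Let $E$ be the event that $\log X<h-\varepsilon$ on the $\varepsilon$-neighbourhood of $[a,b]$ and $X>f+\varepsilon$ on $\overline C\setminus W$. By \eqref{eq:fence} and Lemma~\ref{lem:three}~a), $\PP(E)>0$ for small $\varepsilon>0$.

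Let $(\eta,s)$ be independent of $X$ and uniform on a small ball about $0$ in $\RR\times\RR^d$. For a small $\tau>0$ put
\begin{align*}
f_1=e^\eta f(\cdot-s),\qquad f_2=e^{-\tau p\cdot v}f_1(\cdot+\tau v),\qquad Y_i=\max(X,f_i).
\end{align*}
The laws of $f_1$ and $f_2$ are absolutely continuous with respect to $\mu$. By the Mecke equation, the laws of $Y_1$ and $Y_2$ are absolutely continuous with respect to that of $X$. On $E$ we have $Y_1=Y_2$ on $C$, because $f_1=f_2$ on $W$ by \eqref{eq:slide} and $Y_1=Y_2=X$ on $C\setminus W$. On $E$, let $Y$ equal $Y_1$ on $A\cup C$ and $Y_2$ on $B$.

Given $X_C$, the pair $(X_A,X_B)$ has a product law, and its support is the product of the two conditional supports. Property \eqref{eq:flat} is closed under locally uniform convergence of $e^k$. So, almost surely, any two elements of these supports fit together with $X_C$ to a function whose logarithm satisfies \eqref{eq:flat}. Also, almost surely, $X_A$ and $X_B$ belong to these supports. Both statements carry over from $X$ to $Y_1$ and $Y_2$ by absolute continuity. Hence $k=\log Y$ satisfies \eqref{eq:flat} almost surely on $E$.

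However, $\log f_1(x)-p\cdot x$ and $\log f_2(x)-p\cdot x$ have the same maximum $m$. On the line $s+a+\RR v$, it is attained exactly on $s+[a,b]$ and on $s-\tau v+[a,b]$, respectively. Put $x=s+a-\tau v/2$. Then $x\in A$, $x+v/2\in C$ and $x+v\in B$. On $E$ we get
\begin{align*}
\tilde k(x)<m,\qquad\tilde k(x+v)<m,\qquad\tilde k(x+v/2)\ge m .
\end{align*}
This contradicts \eqref{eq:flat} and proves (M1).

\emph{Step 3.} By (M1), $z$ is continuous on $P$. Let $p\in[p_0,p_1]$. Apply \eqref{eq:comparison} to $h_p$ and the functions $h_q$, where $q$ runs through the vertices of two small simplices around $p_0$ and $p_1$. Shrinking the simplices gives (M2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
By convex duality, $h(x)=\inf_{p\in P}\,(p\cdot x+h^*(p))$, which gives \eqref{eq:lip}. By (M1), $z$ is continuous and $\nabla h^*=-z$.

\emph{Step 1: truncating the slopes.} Let $Q$ run through an increasing sequence of compact convex sets that contain $0$ and exhaust $P$. Put
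\begin{align*}
h^Q(x)=\min_{p\in Q}\,(p\cdot x+h^*(p)),\qquad L_Q(t)=\max_{p\in Q}p\cdot t .
\end{align*}
Then $h^Q\downarrow h$ and $L_Q\uparrow L$. A minimizer $p$ at $x$ satisfies
\begin{align}\label{eq:foc}
(q-p)\cdot(x-z(p))\ge0\qquad\text{for all }q\in Q.
\end{align}
For two minimizers this gives $(p'-p)\cdot(z(p')-z(p))\ge0$. By (M1) this quantity is negative unless $z(p)=z(p')$. So $\pi_Q(x)=z(p)$ is well defined. The map $\pi_Q$ is continuous by compactness of $Q$, and it fixes $z(p)$ for $p\in Q$. By \eqref{eq:foc},
\begin{align}\label{eq:retract}
h(\pi_Q(x))=h^Q(x)+L_Q(\pi_Q(x)-x)\ge h(x)+L_Q(\pi_Q(x)-x).
\end{align}
Moreover, for $q\in Q$ and $t\in\RR^d$,
\begin{align*}
q\cdot(x+t)+h^*(q)&\ge q\cdot(x-z(p))+h(z(p)+t)\\
&\ge p\cdot(x-z(p))+h(z(p)+t)=h^Q(x)+h_p(t).
\end{align*}
Call a finite continuous function $k$ \emph{admissible} if for each $x$ there is $p\in P$ with
\begin{align*}
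h_p(t)\le k(x+t)-k(x)\le p\cdot t\qquad\text{for all }t.
\end{align*}
We have just shown that $h^Q$ is admissible. So are its translates plus constants, and all affine functions with slope in $P$.

\emph{Step 2: local maxima are global.} Let $F$ be a finite maximum of admissible functions. Suppose that $h-F$ has a finite local maximum at $a$. Let $p_1,\dots,p_n$ be the slopes at $a$ of those functions that attain $F(a)$. The concave function $h(a+t)-\max_ip_i\cdot t$ then has a local, hence global, maximum at $t=0$. By separation there is $p$ with $h(a+t)-h(a)\le p\cdot t\le\max_ip_i\cdot t$ for all $t$. So $p$ lies in the convex hull of the $p_i$, and $a=z(p)$. By (M2),
\begin{align*}
h(a+t)-h(a)=h_p(t)\le\max_ih_{p_i}(t)\le F(a+t)-F(a).
\end{align*}
Thus $a$ is a global maximizer of $h-F$, and it belongs to $z(P)$.

\emph{Step 3: connectedness.} Suppose in addition that $F$ is bounded below, so that $\{h>F\}$ is bounded. We claim that this set is connected. If it is non-empty, $h-F$ attains its maximum $m>0$ at a point $b=z(q)$. Suppose that a component $G'$ does not contain $b$. The function $\psi(x)=h(x)-q\cdot x-h^*(q)$ is zero at $b$ and negative elsewhere. For $\lambda\in\RR$, Step 2 applies to $g_\lambda=\min(h-F,\psi+\lambda)$.

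By continuity in $\lambda$, we can choose $\lambda$ such that the maximum of $g_\lambda$ on $\overline{G'}$ is some $\varepsilon\in(0,m)$. As $h=F$ on $\partial G'$, it is attained at a point $a\in G'$, which is a local maximizer. Since $\psi(a)<0$, we have $\lambda>\varepsilon$. So $g_\lambda(b)=\min(m,\lambda)>\varepsilon$, contradicting Step 2.

\emph{Step 4: cells and cores.} After translating and scaling the configuration, assume that $\varphi=f$. Given $\lambda\in\RR$, only finitely many other storms exceed $e^\lambda$ somewhere on $\{h\ge\lambda\}$. Write them as $u_if(\cdot-s_i)$ and put
\begin{align*}
F_Q=\max\big\{\lambda,\ \max_i\,(\log u_i+h^Q(\cdot-s_i))\big\},\qquad G_Q=\{h>F_Q\}.
\end{align*}
The sets $G_Q$ are connected and increase to $G(\varphi)\cap\{h>\lambda\}$. Letting $\lambda\to-\infty$ shows that $G(\varphi)$ is connected.

We have $F_Q(x+t)\le F_Q(x)+L_Q(t)$. So by \eqref{eq:retract}, $\pi_Q$ maps $G_Q$ into $G_Q\cap z(P)\subset O(\varphi)$. Any two points of $O(\varphi)$ lie in the connected set $\pi_Q(G_Q)$ for suitable $\lambda$ and $Q$. Hence $O(\varphi)$ is connected.

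Finally, let $x\in G(\varphi)$ and $\lambda<h(x)$. For large $Q$ the points $\pi_Q(x)$ lie in a bounded part of $O(\varphi)$. By \eqref{eq:retract}, any accumulation point $y$ satisfies $h(y)\ge h(x)+L(y-x)$. Applying \eqref{eq:lip} from $x$ to $w$ and from $w$ to $y$ gives \eqref{eq:ascent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Let $A,B,C$ be as in \eqref{eq:markov}. If $C$ is empty, so is $A$ or $B$. Otherwise let $K=\overline C$, and let $t_1,t_2,\dots$ be dense in $C$. For a positive continuous function $g$ and a non-empty compact set $K'$, homogeneity gives $\mu\{f':\max_{K'}f'/g=1\}=0$. By the Mecke equation, any fixed site therefore lies almost surely in a cell, and almost surely the cell of every storm in $\Phi^+$ meets $C$. So we may restrict attention to a Borel set of configurations, of probability one, in which each $t_j$ lies in the cell of a storm $\varphi_j$ and $\Phi^+=\{\varphi_j:j\ge1\}$.

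By Lemma~\ref{lem:cells}, the core of a storm in $\Phi^+$ is non-empty and connected. So it meets $C$, lies in $A$ or lies in $B$. We say that the storm has \emph{type} $C$, $A$ or $B$, respectively.

\emph{Step 1: $X_C$ determines the storms of type $C$ and the type of each $\varphi_j$.} Let $\Phi$ and $\Phi'$ be two configurations whose maxima $X$ and $X'$ agree on $C$.

Let $\varphi=uf(\cdot-s)\in\Phi$ have type $C$, and take $y=s+z(p)\in O(\varphi)\cap C$. Then $\log X'(x)-p\cdot x$ has a local maximum at $y$. The same is true of $\log\varphi'(x)-p\cdot x$ for any storm $\varphi'\in\Phi'$ that attains $X'(y)$. Concavity and (M1) force $\varphi'=\varphi$. So $\varphi$ belongs to $\Phi'$ and has type $C$ there. If $\varphi=\varphi_j$, then also $\varphi=\varphi_j'$.

Now suppose that $\varphi=\varphi_j$ has type $A$ in $\Phi$ and $\varphi'=\varphi'_j$ has type $B$ in $\Phi'$. Put $t=t_j$ and
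\begin{align*}
U=\{y:\log\varphi(y)\ge\log X(t)+L(y-t)\},
\end{align*}
and define $U'$ with $\varphi'$ in place of $\varphi$. Both sets are compact and contain $t$. By \eqref{eq:lip}, equality holds in their definitions, and they lie in the cells of $\varphi$ and $\varphi'$, respectively. If $y\in U\cap C$, then by \eqref{eq:lip} a storm of $\Phi'$ that attains $X'(y)=X(y)$ also attains $X'(t)$. This storm is $\varphi'$, so $y\in U'$. By symmetry, $U\cap C=U'\cap C$.

Let $y$ maximize $\varphi=\varphi'$ on $U\cap U'$. As $A$ and $B$ are disjoint, we may assume by symmetry that $y\notin A$. Lemma~\ref{lem:cells}, applied to $\varphi$ at $y$, gives a segment $[y,y_1]$ with $y_1\in A$ on which $\log\varphi(w)=\log\varphi(y)+L(w-y)$. This segment lies in $U$, because $L$ is subadditive. Since $L>0$ away from $0$, we have $\varphi>\varphi(y)$ on $(y,y_1]$. So $(y,y_1]$ misses $U'$, and hence it misses $C$. Being connected, it lies in $A$. As $A$ is closed, $y\in A$, a contradiction.

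The types are Borel functions of the configuration, since they can be read off from the points $s+z(p)$ with rational $p$. By Lusin's separation theorem, a Borel function that is constant on the fibres of the Borel map $\Phi\mapsto X_K$ is a Borel function of $X_K$. So the storms of type $C$ and the types of the $\varphi_j$ are $\sigma(X_C)$-measurable.

\emph{Step 2.} Let $\Psi_1$ consist of the storms of type $A$ or $C$, and $\Psi_2$ of those of type $B$. We claim that
\begin{align}\label{eq:psi}
\Psi_1\ci\Psi_2\mid X_C .
\end{align}
Give each storm the colour $1$ or $2$ by independent fair coins. The colour classes $\Phi_1$ and $\Phi_2$ are independent Poisson processes. Let $\mathcal G$ be generated by the values $X(t_j)$ and the colours of the $\varphi_j$, $j\ge1$. Conditioning on $X(t_1)$ and the colour of $\varphi_1$ prescribes the maximum of one class at $t_1$ and bounds the maximum of the other. This turns a product law into a product law. By induction and martingale convergence, $\Phi_1\ci\Phi_2\mid\mathcal G$.

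Let $H$ be the event that, for all $j$, the storm $\varphi_j$ has colour $2$ exactly when it has type $B$. By Step 1, $H\in\mathcal G$. Let $N_i$ be the size of $\Phi_i\cap\Phi^+$, and note that this set is a function of $(\Phi_i,X_C)$. Since $\PP(H\mid\Phi)=2^{-N_1-N_2}$, the measure
\begin{align*}
\D\widetilde\PP=\one_H\,2^{N_1}\,2^{N_2}\,\D\PP
\end{align*}
is a probability under which $\Phi$ has its original law. The density is a product of a function of $(\Phi_1,\mathcal G)$ and a function of $(\Phi_2,\mathcal G)$, so $\Phi_1\ci\Phi_2\mid\mathcal G$ also holds under $\widetilde\PP$. Under $\widetilde\PP$, the $\sigma$-algebra $\mathcal G$ agrees with $\sigma(X_C)$ up to null sets, and $\Psi_i=\Phi_i\cap\Phi^+$. This proves \eqref{eq:psi}.

\emph{Step 3.} Let $Z(x)$ be the maximum of $\sup_{w\in C}X(w)e^{-L(w-x)}$ and the values at $x$ of the storms of type $C$. Then $Z$ is a function of $X_C$, and $Z\le X$ by \eqref{eq:lip}. If $x\in A$ lies in the cell of a storm of type $B$, the segment in \eqref{eq:ascent} ends in $B$. It therefore crosses $C$, and so $X(x)=Z(x)$. The same holds with $A$ and $B$ exchanged. Hence, for each fixed $x$, almost surely
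\begin{align*}
X(x)=\max\Big\{Z(x),\ \max_{\varphi\in\Psi_i\cup\Phi^-}\varphi(x)\Big\},
\end{align*}
with $i=1$ if $x\in A$ and $i=2$ if $x\in B$. The conditional law of $\Phi^-$ given $\Phi^+$ depends only on $X_C$. So the conditional law of $X_A$ given $\Phi^+$ is a function of $(X_C,\Psi_1)$, and that of $X_B$ is a function of $(X_C,\Psi_2)$.

The cell of a storm in $\Phi^-$ is connected and misses $C$, so it cannot meet both $A$ and $B$. Proposition~\ref{prop:bridge}~b) gives $X_A\ci X_B\mid\Phi^+$. Taking conditional expectations given $X_C$ and using \eqref{eq:psi} yields \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Propositions~\ref{prop:shape}, \ref{prop:conditions} and~\ref{prop:suff}, it remains to check that a field that is constant along a direction is Markov. For $d=1$ such a field is constant, and the claim is clear. For $d\ge2$ the complement of a large ball is connected, so one of $A$ and $B$ is bounded, say $A$. Every line that meets $A$ then meets $C$. So $X_A$ is a function of $X_C$.
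\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smith}]
A Gaussian density with covariance $\Sigma$ satisfies (M1). It also satisfies (M2), since $h_p(t)=p\cdot t-t^\top\Sigma^{-1}t/2$.

Conversely, let $X$ be Markov. By assumption it is not constant along a direction, so it is a moving maximum with a Markov shape $f=e^h$. If $L(t)<\infty$, then $X(t)\le e^{L(t)}X(0)$ by \eqref{eq:lip}. So $L(t)=\infty$ for all $t\ne0$, that is, $P=\RR^d$. Now \eqref{eq:linear} forces $c\in[a,b]$. Taking for $D$ the balls about $a$, we see that \eqref{eq:three} holds at every $c\in[a,b]$. Therefore
\begin{align}\label{eq:convex}
\{g>g'\}\text{ is convex for any two functions $g,g'$ of the form $uf(\cdot-s)$.}
\end{align}

\emph{The shape is positive.} Suppose that the open convex set $\Omega=\{f>0\}$ has a boundary point $w$, and let $\Pi$ be a supporting hyperplane at $w$. For $w'\in\Pi\cap\partial\Omega$, choose a translate $g$ of $f$ that is positive on an open ball $U$ about $w'$. Then $U\setminus\Omega=U\cap\bigcap_n\{g>nf\}$ is convex, and so is $U\cap\Omega$. Hence $U\cap\Omega$ is an open half of $U$, necessarily bounded by $\Pi$. So $\Pi\cap\partial\Omega$ is open and closed in $\Pi$, and $\Pi\subset\partial\Omega$.

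As $d\ge2$, there is $v\ne0$ parallel to $\Pi$. An open convex set whose closure contains $\Pi$ is invariant under translation by $v$. This applies to $\Omega$. Let $y\in\Omega$, and let $x\in\Omega$ be so close to $w$ that $g=f(\cdot-x+y)$ is positive at $w$, and hence on $\Pi$. Each set $\{g>uf\}$, $u>0$, contains $\Pi$ and is thus invariant under translation by $v$. It follows that
\begin{align*}
f(y+v)/f(y)=f(x+v)/f(x).
\end{align*}
The same $x$ can be used for any two points $y$, so the left-hand side is constant on $\Omega$. Then $f(y+nv)$ is geometric in $n\in\ZZ$, although $f$ vanishes at infinity. This contradiction shows that $h$ is finite.

\emph{The shape is Gaussian.} Put $\Delta_ah=h(\cdot+a)-h$. By \eqref{eq:convex}, each set $\{\Delta_ah>\lambda\}$ is convex and has a convex complement. So it is empty, all of $\RR^d$ or an open half-space. These sets are nested. Hence $\Delta_ah(x)$ depends only on $e_a\cdot x$ for some unit vector $e_a$.

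Let $a$ and $b$ be linearly independent. Suppose that $e_a=\pm e_b$, and pick $v\ne0$ in the span of $a$ and $b$ orthogonal to $e_a$. Then $\Delta_vh$ has periods $a$ and $b$, so it is bounded on this span. Thus $h(nv)$ decreases at most linearly in $n$, which contradicts $P=\RR^d$. So $e_a$ and $e_b$ are not parallel. The function $\Delta_a\Delta_bh$ is invariant under translations from both $e_a^\perp$ and $e_b^\perp$, and hence it is a constant $\beta(a,b)$.

By continuity, $\Delta_a\Delta_bh$ is constant for all $a$ and $b$. The function $\beta$ is continuous, symmetric and additive in each argument, so it is bilinear. Then $h(x)-h(0)-\beta(x,x)/2$ is continuous and additive, so it is linear. Since $e^h$ is a probability density, it is a non-degenerate Gaussian density.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mtw}]
Condition (M1) holds, and $z$ is the inverse of the diffeomorphism $\nabla h:\RR^d\to P$. By Theorem~\ref{thm:main}, we must show that (M2) is equivalent to the stated condition. For completeness we give the known argument in our setting \citep[cf.][]{loe09,km10,vil09}.

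Fix $t$ and let $p=p_0+s\eta$, with $\eta\ne0$, run through a compact segment in $P$. Put
\begin{align*}
\gamma(s)=h_p(t),\qquad\xi=\nabla^2h(z(p))^{-1}\eta,\qquad q=\nabla h(z(p)+t).
\end{align*}
Differentiation gives
\begin{align*}
\gamma'=(q-p)\cdot\xi,\qquad\gamma''=m_\xi(q)-m_\xi(p)-\nabla m_\xi(p)\cdot(q-p).
\end{align*}
Under (M2), $\gamma$ has no strict interior local maximum, so $\gamma''\ge0$ wherever $\gamma'=0$. All $p,q\in P$ and $\xi\ne0$ occur for suitable $t$ and $\eta$. So $m_\xi$ lies above its tangents on segments orthogonal to $\xi$, and is convex there.

Conversely, assume this convexity. If $|\gamma'|$ is small, the orthogonal projection of $q$ onto $p+\xi^\perp$ lies in a fixed compact subset of $P$, at distance $|\gamma'|/|\xi|$ from $q$. Replacing $q$ by this projection makes the expression for $\gamma''$ non-negative and changes it by $O(|\gamma'|)$. As $\gamma''$ is bounded, we get $\gamma''\ge-M|\gamma'|$ on the whole segment for some $M$. By Gronwall's inequality, $\gamma'$ stays positive once it is positive. So $\gamma$ is maximal at an endpoint, which is (M2).
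\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2022)]{aklt22}
Am\'endola, C., Kl\"uppelberg, C., Lauritzen, S. and Tran, N.~M. (2022), `Conditional independence in max-linear Bayesian networks', \emph{Ann. Appl. Probab.} \textbf{32}, 1--45.

\bibitem[de~Haan(1984)]{deh84}
de~Haan, L. (1984), `A spectral representation for max-stable processes', \emph{Ann. Probab.} \textbf{12}, 1194--1204.

\bibitem[Dombry and Eyi-Minko(2013)]{dem13}
Dombry, C. and Eyi-Minko, F. (2013), `Regular conditional distributions of continuous max-infinitely divisible random fields', \emph{Electron. J. Probab.} \textbf{18}(7), 1--21. Numbering as in arXiv:1109.6492.

\bibitem[Dombry and Eyi-Minko(2014)]{dem14}
Dombry, C. and Eyi-Minko, F. (2014), `Stationary max-stable processes with the Markov property', \emph{Stochastic Process. Appl.} \textbf{124}, 2266--2279.

\bibitem[Dombry and Kabluchko(2018)]{dk18}
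Dombry, C. and Kabluchko, Z. (2018), `Random tessellations associated with max-stable random fields', \emph{Bernoulli} \textbf{24}, 30--52. Numbering as in arXiv:1410.2584.

\bibitem[Engelke and Hitz(2020)]{eh20}
Engelke, S. and Hitz, A.~S. (2020), `Graphical models for extremes', \emph{J. R. Stat. Soc. B} \textbf{82}, 871--932.

\bibitem[Engelke et~al.(2025)]{eis25}
Engelke, S., Ivanovs, J. and Strokorb, K. (2025), `Graphical models for infinite measures with applications to extremes', \emph{Ann. Appl. Probab.} \textbf{35}. arXiv:2211.15769.

\bibitem[Gin\'e et~al.(1990)]{ghv90}
Gin\'e, E., Hahn, M.~G. and Vatan, P. (1990), `Max-infinitely divisible and max-stable sample continuous processes', \emph{Probab. Theory Related Fields} \textbf{87}, 139--165.

\bibitem[Kabluchko et~al.(2009)]{ksh09}
Kabluchko, Z., Schlather, M. and de~Haan, L. (2009), `Stationary max-stable fields associated to negative definite functions', \emph{Ann. Probab.} \textbf{37}, 2042--2065.

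\bibitem[Kim and McCann(2010)]{km10}
Kim, Y.-H. and McCann, R.~J. (2010), `Continuity, curvature, and the general covariance of optimal transportation', \emph{J. Eur. Math. Soc.} \textbf{12}, 1009--1040.

\bibitem[Lindgren et~al.(2011)]{lrl11}
Lindgren, F., Rue, H. and Lindstr\"om, J. (2011), `An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach', \emph{J. R. Stat. Soc. B} \textbf{73}, 423--498.

\bibitem[Loeper(2009)]{loe09}
Loeper, G. (2009), `On the regularity of solutions of optimal transportation problems', \emph{Acta Math.} \textbf{202}, 241--283.

\bibitem[Ma et~al.(2005)]{mtw05}
Ma, X.-N., Trudinger, N.~S. and Wang, X.-J. (2005), `Regularity of potential functions of the optimal transportation problem', \emph{Arch. Ration. Mech. Anal.} \textbf{177}, 151--183.

\bibitem[McKean(1963)]{mck63}
McKean, H.~P. (1963), `Brownian motion with a several-dimensional time', \emph{Theory Probab. Appl.} \textbf{8}, 335--354.

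\bibitem[Papastathopoulos and Strokorb(2016)]{ps16}
Papastathopoulos, I. and Strokorb, K. (2016), `Conditional independence among max-stable laws', \emph{Statist. Probab. Lett.} \textbf{108}, 9--15.

\bibitem[Rockafellar(1970)]{roc70}
Rockafellar, R.~T. (1970), \emph{Convex Analysis}, Princeton University Press.

\bibitem[Rozanov(1982)]{roz82}
Rozanov, Yu.~A. (1982), \emph{Markov Random Fields}, Springer.

\bibitem[Schlather(2002)]{sch02}
Schlather, M. (2002), `Models for stationary max-stable random fields', \emph{Extremes} \textbf{5}, 33--44.

\bibitem[Smith(1990)]{smi90}
Smith, R.~L. (1990), `Max-stable processes and spatial extremes', unpublished manuscript.

\bibitem[Trudinger and Wang(2009)]{tw09}
Trudinger, N.~S. and Wang, X.-J. (2009), `On the second boundary value problem for Monge--Amp\`ere type equations and optimal transportation', \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} \textbf{8}, 143--174.

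\bibitem[Villani(2009)]{vil09}
Villani, C. (2009), \emph{Optimal Transport: Old and New}, Springer.

\end{thebibliography}
}

\end{document}
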